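# Multi-armed Bandit Mechanism Without Money: Private Histories Are as Good as Public Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform recommends one of $K$ new items in each of $T$ rounds. Every seller holds an unverifiable sales history for her item and earns a commission on each sale, so she would like to overstate its quality. We determine how much of the value of these histories the platform can obtain. We give an explicit mechanism without payments whose Bayesian regret, in *every* Bayes–Nash equilibrium, matches that of the best algorithm that sees the true histories, including the leading constant. With histories of length $T^\alpha$, $\alpha<1$, the regret is a fraction $(1-\alpha)^2$ of the optimal cold-start regret, which has order $\log^2T$. With histories of length at least $T$ it is bounded by a constant. In contrast, under dominant-strategy truthfulness, histories of any length are worthless to first order unless the platform pays subsidies polynomial in $T$.

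## Keywords

Multi-armed bandit, Mechanism design without money, Private history, Bayesian regret

## 1. INTRODUCTION

A platform that knows nothing about a new item has to spend impressions to learn its conversion rate. The seller often knows a good deal already, having offered the item elsewhere. Liu, Cai and Zhang [14] formalized this situation as the multi-armed bandit with private histories (PH-MAB) and designed payments for running $\epsilon$-greedy on reported histories. They observed lower regret in simulations, and proposed moving to Thompson sampling to lower it further.

Behind that proposal lies a more basic question. Over all algorithms and all incentive schemes, how much regret can private histories remove, and what must the platform pay for them?

There is a natural reason for pessimism. A weak seller can claim to be the best, and exposing the claim takes as many impressions as exploring her item from scratch. It seems that she must be given those impressions, or their cash value, even when she is honest. We show that this argument is correct for dominant strategies and fails for Bayesian incentives.

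### 1.1 Our approach

With probability of order $T^{-1/2}$, the two best items have rates within $T^{-1/2}$ of each other. The platform can then move order $T$ impressions between them. This is worth order $\sqrt T$ expected sales to a seller and costs only $O(1)$ expected regret. Near-ties therefore supply a nearly free currency.

We spend this currency on forecasts. Each seller may name an interval for her rate. The interval caps her upper confidence index, which spares the platform unnecessary exploration. In exchange, a narrow interval that proves correct improves her chance of winning a near-tie. We set the reward to be inversely proportional to the width. It is then large enough to buy the exploration that she gives up, and too small to tempt her into a harmful understatement.

### 1.2 Our contributions

Let $n_k$ be the length of the history of seller $k$, and put

$$L_k=\log_+\frac{T}{n_k+1},\qquad \Lambda=\sum_{k=1}^K E[L_k^2],\qquad \kappa=\frac{K-1}{2K(K+1)} .$$

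For fixed $K$, with the Bernoulli rewards and uniform prior of [14], we prove the following.

- **Private histories are as good as public ones.** Mechanism 1 makes no payments and knows only $K$ and $T$. Each of its equilibria has regret at most $\kappa\Lambda+O(1+\Lambda^{5/6})$ (Theorem 4). The lengths may be unequal and private. Every algorithm that sees the true histories has regret at least $\kappa\Lambda-O(1+\Lambda^{5/6})$ (Theorem 1).
- **Dominant strategies gain nothing.** For any common history length, an ex post truthful mechanism with subsidy $T^{o(1)}$ has regret at least $(1-o(1))K\kappa\log^2T$ (Theorem 2). This is the optimal regret with no histories at all.
- **The additive constant is necessary.** However long the histories are, regret plus subsidy stays bounded away from zero (Theorem 3).

## 2. RELATED WORKS

Lai and Robbins [13] proved the logarithmic lower bound for a fixed instance. Lai [12] found the sharp $\log^2T$ law for Bayesian regret, and $K\kappa$ is his constant for our prior; see [1] for finite-time bounds. Bandits with trusted histories were studied in [18]. Cheung and Lyu [6] showed that offline data of unknown bias cannot be used to improve on UCB while retaining its guarantee. Here the sellers' incentives take the place of a bound on the bias.

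Truthful bandit auctions [2, 3] elicit values per click by charging money. Braverman et al. [5] and Esmaeili et al. [8] consider arms that can alter their rewards, and both use extra pulls as compensation. Closest to our work, Kleine Buening et al. [11] use no money and obtain $\tilde O(\sqrt T)$ regret in every equilibrium when arms misreport contexts. Their model allows adversarial contexts and assumes that arms never understate their value. Allocation without transfers has also been studied with verification after the fact [17], and with private information that changes every period [7, 21]. We know of no earlier mechanism that goes below Lai's bound using unverifiable histories and no money.

Several of our tools are borrowed. Taking the minimum of an online index and an offline bound follows [6]. Our index and its peeling analysis adapt [12, 16], and running minima of indices go back to [19]. Rewarding forecasts with lottery probability appears in [20]. The change of measure in Lemma 1 is standard [9, 13]. What is new is the reward rule, the equilibrium analysis, and the use of incentive constraints in the lower bounds.

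## 3. MODEL

### 3.1 Setting of multi-armed bandit

There are $K\ge2$ arms with independent rates $\theta_k$, uniform on $[0,1]$. In round $t\le T$ the designer pulls an arm $a_t$ and observes a Bernoulli$(\theta_{a_t})$ sale. With $\theta^*=\max_k\theta_k$, the regret is

$$Reg=E\sum_{t=1}^T(\theta^*-\theta_{a_t}).$$

Let $N_k$ be the number of pulls of arm $k$. We write $\eta=T^{-1/2}$, $v(x)=x(1-x)$ and $\log_+=\max(\log,0)$. The largest of $K-1$ rates has density $f(x)=(K-1)x^{K-2}$, and $\int_0^1fv=2\kappa$. The Bernoulli divergence satisfies

$$\mathrm{kl}(x,y)=\int_x^y\frac{t-x}{v(t)}\,dt. \tag{1}$$

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $K$ and, in Theorems 2 and 3, on the commission $\lambda$ defined next. We assume throughout that $T$ exceeds such a constant.

### 3.2 PH-MAB model

Agent $k$ privately observes a history $H_k$ of $n_k$ independent Bernoulli$(\theta_k)$ samples. The lengths are finitely supported random variables, independent of each other and of $\theta$. They may be deterministic.

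DEFINITION 1. *A mechanism collects one message from each agent before round 1. It then selects arms by a committed, possibly randomized, rule based on the messages and the observed sales. Agent $k$ receives a fixed commission $\lambda\in(0,1)$ for each of her own sales, and a subsidy $p_k\ge0$ chosen by the mechanism. The mechanism is without money if all $p_k=0$.*

The utility of agent $k$ is thus $E[\lambda\theta_kN_k+p_k\mid H_k]$, and individual rationality is automatic. With $S=E\sum_kp_k$, the designer's revenue is $(1-\lambda)(TE\theta^*-Reg)-S$.

The commission is the fixed share of each sale described in Section 5.2 of [14]. The mechanisms there can also charge the sellers. We exclude charges, because unrestricted charges could cancel the commission and make every algorithm trivially truthful.

DEFINITION 2. *Suppose the messages are histories. The mechanism is Bayesian truthful if truthful reporting is a Bayes–Nash equilibrium. It is ex post truthful if, when the others report truthfully, the truth maximizes each agent's expected payoff conditional on all of $H=(H_1,\dots,H_K)$.*

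If the truth is a dominant strategy, which is the goal in [14], then the mechanism is ex post truthful.

## 4. OUR RESULT

### 4.1 Intuitions and lower bounds

We first establish what cannot be done. Fix a small absolute constant $\delta_0\le1/100$.

LEMMA 1. *Let $\delta\le\delta_0$, $x\in[\delta,1-\delta]$ and $d\in[\eta/\delta,\delta^2]$. Let $\theta,\theta'$ differ only in coordinate $k$, with $x-(1+\delta)d\le\theta_k<\theta_k'\le x+4\delta d$. Suppose an algorithm sees $n_0\le\delta/d^2$ samples of arm $k$ besides its pulls, and arbitrary samples of the other arms. Put $q=P_{\theta'}(N_k\le T/2)$. Then*

$$d\,E_\theta N_k\ge(1-C\delta)\frac{2v(x)}d\Big[\log(Td^2)-\log_+(Td^2q)-C\Big].$$

PROOF. On $[\theta_k,\theta_k']$ we have $v\ge(1-4\delta)v(x)$. By (1), $I=\mathrm{kl}(\theta_k,\theta'_k)\le(1+C\delta)d^2/(2v(x))$, and so $n_0I\le C$. Let

$$\ell=\min\{\log(Td^2),\log(1/q)\}=\log(Td^2)-\log_+(Td^2q).$$

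The chain rule, data processing and Markov's inequality give

$$(E_\theta N_k+n_0)I\ge P_\theta(N_k\le T/2)\,\ell-\log2\ge(1-2E_\theta N_k/T)\,\ell-\log 2 .$$

Hence $(I+2\ell/T)E_\theta N_k\ge\ell-C$. Finally $2\ell/T\le2d\eta\le\delta d^2/(2v(x))$. □

THEOREM 1. *Every algorithm that is given the true histories has $Reg\ge\kappa\Lambda-C(1+\Lambda^{5/6})$.*

PROOF. By conditioning and Jensen's inequality, we may take the lengths to be deterministic. Fix $k$ and $\delta\le\delta_0$. Let $x=\max_{j\ne k}\theta_j$ and $d=x-\theta_k$. For an interval $[d_1,d_2]\subseteq[\eta/\delta,\ \delta^2/\sqrt{n_k+1}]$, let $\mathcal E$ be the event that $x\in[\delta,1-\delta]$ and $d\in[d_1,d_2]$.

On $\mathcal E$ apply Lemma 1 with $\theta'_k=x+\delta d$. Under $\theta'$, the event $N_k\le T/2$ costs at least $\delta dT/2$. The map $\theta_k\mapsto\theta_k'$ has Jacobian $\delta$, so

$$E[Tdq;\mathcal E]\le2Reg/\delta^2. \tag{2}$$

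Put $J=1+Reg/\delta^2$ and $\ell=\log(Td_2^2)$. Since $\log_+y\le\log J+y/J$, (2) gives

$$E[d^{-1}\log_+(Td^2q);\mathcal E]\le\ell\log J+2.$$

Integrating Lemma 1 against the density $f(x)$ of $(x,d)$ yields

$$E[dN_k;\mathcal E]\ge\kappa\big[\log^2(Td_2^2)-\log^2(Td_1^2)\big]-C\big[\delta\ell^2+(1+\ell)\log(J/\delta)\big]. \tag{3}$$

We may assume $Reg\le\Lambda$. Take $\delta=\delta_0(1+\Lambda)^{-1/6}$ and the largest allowed interval. Then (3) shows that arm $k$ contributes regret at least $\kappa L_k^2-C(1+\Lambda^{5/6})$. If the interval is empty, then $L_k\le6\log(1/\delta)$ and this bound is trivial. Sum over $k$. □

The histories save the cost of the gaps larger than $n_k^{-1/2}$. Ex post truthfulness brings this cost back.

THEOREM 2. *Let all histories have length $n$. Uniformly in $n$, every ex post truthful mechanism satisfies*

$$Reg\ge K\kappa\log_+^2\frac{T}{(1+S)^2}-C\log T\,\log\log T .$$

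PROOF. Assume $Reg\le\log^2T$. Put

$$\delta=\frac1{\log T},\qquad d_1=\delta^{-3}\max\{\eta,(n+1)^{-1/2}\},\qquad d_2=\frac{\delta^2}{1+S}.$$

Fix $k$. We treat two ranges of gaps, omitting a range if it is empty.

**Case 1: small gaps.** Inequality (3) applies directly to $[\eta/\delta,\ \min\{d_2,\delta^2/\sqrt{n+1}\}]$.

**Case 2: gaps in $[d_1,d_2]$.** Let $x_j$ be the fraction of successes in $H_j$. These are independent and uniform on $\{0,1/n,\dots,1\}$. Now let $x=\max_{j\ne k}x_j$, $d=x-x_k$, and $\mathcal E=\{x\in[\delta,1-\delta],\ d\in[d_1,d_2]\}$. On $\mathcal E$ we have $1/n\le\delta d$.

On $\mathcal E$, consider the lie $H'_k$ that is a uniformly random history with success fraction $x'=x+\lceil2\delta dn\rceil/n$. Let $N_k'$ be the resulting number of pulls. Draw $\theta_k'$ from the posterior given $H_k'$, and leave the other coordinates of $\theta$ and $H$ unchanged. Given the other histories, the map $x_k\mapsto x'$ is at most $(1/\delta)$-to-one. Hence the law of $(\theta',H')$ on $\mathcal E$ is at most $1/\delta$ times the law of $(\theta,H)$.

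Let $\mathcal E'\subseteq\mathcal E$ be the event that $|\theta_k'-x'|$ and all $|\theta_j-x_j|$ are at most $\delta d/2$. Hoeffding's inequality gives $P(\mathcal E\setminus\mathcal E')\le T^{-3}$.

On $\mathcal E'$, Lemma 1 applies to the run with the fixed reports $H'$, with $n_0=0$. Under $\theta'$ arm $k$ is best by at least $\delta d$, so (2) holds on $\mathcal E'$. Therefore $E[dN_k';\mathcal E']$ obeys the lower bound (3). The integrals become Riemann sums of mesh $1/n\le\delta d$, and the resulting error is absorbed by the error term of (3).

Ex post truthfulness gives

$$E[\lambda\theta_kN_k+p_k\mid H]\ge\lambda E[\theta_kN'_k\mid H].$$

Multiply by $d/(\lambda x_k)\le2d_2/(\lambda\delta)$ and integrate over $\mathcal E$. The subsidy contributes at most $2\delta/\lambda$. On $\mathcal E'$ we have $|\theta_k/x_k-1|\le\delta$, and the true gap is at least $(1-\delta)d$. So the regret from arm $k$ under truthful reporting on $\mathcal E'$ also obeys (3). These true gaps exceed those of Case 1, so the two contributions add.

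The two ranges cover $[\eta,d_2]$ except for a set of logarithmic length $O(\log\log T)$. Arm $k$ therefore contributes at least $\kappa\log_+^2(Td_2^2)-C\log T\log\log T$. Summing over $k$ and substituting $d_2$ proves the theorem. □

In particular, regret plus subsidy is at least $(1-o(1))K\kappa\log^2T$ under ex post truthfulness. Bayesian truthfulness also has a price, but a much smaller one.

THEOREM 3. *Let all histories have length $n$. Uniformly in $n$, every Bayesian truthful mechanism has $Reg+S\ge c$.*

PROOF. Suppose $Reg+S\le R$ with $0<R\le1$. Let $x=\max_{j\ne1}\theta_j$, and obtain $\theta'$ from $\theta$ by setting $\theta_1'=\theta_1+\eta(1-\theta_1)$.

If $n\ge T$, let $\mathcal E$ be the event that the success fraction of $H_1$ lies in $[1/4,3/4]$. Let $N'$ be the number of pulls of arm 1 when agent 1 turns each failure into a success independently with probability $\eta$. If $n<T$, let $\mathcal E=\{\theta_1\in[1/4,3/4]\}$ and $N'=N_1$. In both cases

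$$E[\theta_1N';\mathcal E]\le E[\theta_1N_1;\mathcal E]+R/\lambda. \tag{4}$$

Given $\theta$, the run defining $N'$ differs from a truthful run under $\theta'$ in the law of at most $2T$ Bernoulli variables. For $\theta_1\in[1/8,7/8]$, the likelihood ratio has fourth moment at most $(1+C\eta^2)^{2T}\le C$. Hölder's inequality gives $E_\theta[1-N'/T]\le Cq^{3/4}$, where $q=E_{\theta'}[1-N_1/T]$.

Put $g=\theta_1'-x$ and $g_0=\eta\sqrt R$. The density of $g$ is at most 2, and $E[qg;g>0]\le2R/T=2g_0^2$. By Hölder's inequality again,

$$E[q^{3/4};g>0]\le2g_0+(2g_0^2)^{3/4}E[g^{-3};g>g_0]^{1/4}\le Cg_0 .$$

Also $P(\mathcal E,\ \theta_1\notin[1/8,7/8])\le2e^{-T/32}$, and $E[N_1;\theta_1\le x]\le Tg_0+R/g_0=2Tg_0$. Substituting these bounds into (4),

$$T\,E[\theta_1;\ \mathcal E,\ \theta_1\le x<\theta_1']\le C\sqrt{RT}+C .$$

The left side is at least $c\sqrt T$, so $R\ge c$. □

These results guide the design. By Theorem 2, we cannot compensate a seller at the same profiles where we stop exploring her. We will compensate her at other profiles, those with a near-tie.

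### 4.2 A mechanism without money

Draw the online rewards of every arm in advance, and let $X_{k,s}$ be the mean of the first $s$ rewards of arm $k$. Let $\tau=\lfloor T/2\rfloor$ and $\phi(y)=y+\sqrt y+9$. For $1\le s\le\tau$ define

$$Q_{k,s}=\max\{y\in[X_{k,s},1]:\ s\,\mathrm{kl}(X_{k,s},y)\le\phi(\log(T/s))\},$$

$$U_{k,0}=2,\qquad U_{k,s}=Q_{k,s}+s^{-1/2},\qquad V_{k,s}=\min_{0\le i<s}U_{k,i}.$$

Let $s_0=\lfloor\tau/(2K)\rfloor$. Fix a constant $B=B(K)$ such that $(3+\sqrt{\phi(\log(T/s_0))})/\sqrt{s_0}\le B\eta$. Let $h$ be the largest even integer not exceeding $T/(B+2)^2$. Then $cT\le h\le s_0$.

MECHANISM 1.

*Messages. Agent $k$ either stays silent or sends a forecast $(z_k,w_k)$. The center $z_k$ lies in $\{0,1/T,\dots,1\}$. The width is $w_k=\eta e^i$ for an integer $0\le i\le\log\sqrt T$.*

*Caps. Put $u_k=z_k+w_ke^{\sqrt i}$ for a forecast and $u_k=\infty$ for silence. The cap is $\bar u_k=u_k+\eta\xi_k$, where the $\xi_k\ge0$ are independent with $P(\xi_k>y)=1/(1+y)$.*

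*Phase 1. The bid of arm $k$ for its $s$-th pull is $\min\{V_{k,s},\bar u_k\}$. In each of the first $\tau$ rounds, pull the arm whose next bid is highest, breaking ties by label.*

*Phase 2. The arms pulled at least $h$ times are finalists. Let*

$$\beta_k=\frac{\eta}{w_k}\mathbf 1\{|X_{k,h}-z_k|\le w_k\},$$

*with $\beta_k=0$ for silence. Draw one finalist with probability proportional to the weight $(1+\beta_k)\exp(X_{k,h}/\eta)$, and pull it in all remaining rounds.*

A finalist exists because $Kh\le\tau$. The bids are only priorities, and nothing is paid.

We need some properties of the index. Put $W_k=\min_sQ_{k,s}$ and $\rho_s(d)=\sup_\theta P_\theta(V_{k,s}\ge\theta_k+d)$. We drop $k$ when only one arm is involved.

LEMMA 2. *For every rate $\theta$, every $d\in[\eta,2]$ and every $\delta\le\delta_0$:*

*(a) $P_\theta(W\ge\theta)\ge3/4$ and $E_\theta(\theta-W)_+^2\le C\eta^2$.*

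*(b) $\displaystyle\sum_sP_\theta(V_s\ge\theta+(1-\delta)d)\le(1+C\delta)\frac{2(v(\theta)+d)\,\phi(\log Td^2)}{d^2}+\frac C{\delta^2d^2}$.*

*(c) $\sum_s\rho_s(d)\le C(1+\log Td^2)/d^2$ and $\rho_{h/2}(d)\le Ce^{-cTd^2}$.*

PROOF. (a) We use the maximal Chernoff inequality [16]:

$$P_\theta\big(\exists s\ge t:\ X_s<\theta,\ \mathrm{kl}(X_s,\theta)\ge y\big)\le e^{-ty}.$$

If $Q_s<\theta-\varepsilon$ with $\varepsilon\ge0$, then $X_s<\theta$, and (1) gives $\mathrm{kl}(X_s,\theta)\ge\phi(\log(T/s))/s+2\varepsilon^2$. Apply the inequality on each block $t_i\le s\le Te^{-\sqrt i}$, where $t_i=Te^{-\sqrt{i+1}}$. Since $e^{\sqrt i-\sqrt{i+1}}\ge\max\{1/e,\ 1-1/(2\sqrt i)\}$,

$$P_\theta(W<\theta-\varepsilon)\le\sum_{i\ge0}\exp\Big(\tfrac12-\sqrt i-\frac{i^{1/4}+9}{e}-2t_i\varepsilon^2\Big).$$

At $\varepsilon=0$ this is at most $3e^{1/2-9/e}<1/4$. Integrating against $2\varepsilon\,d\varepsilon$ gives at most $(C/T)\sum_ie^{-i^{1/4}/e}\le C\eta^2$.

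(b) Let $s$ exceed both $(\delta d)^{-2}$ and $2(v(\theta)+d)\phi(\log Td^2)/((1-3\delta)d)^2$. If $U_s\ge\theta+(1-\delta)d$, then $Q_s\ge\theta+(1-2\delta)d$. By (1),

$$s\,\mathrm{kl}(\theta+\delta d,\ \theta+(1-2\delta)d)>\phi(\log Td^2)\ge\phi(\log(T/s)).$$

Hence $X_s>\theta+\delta d$, which has probability at most $e^{-2s\delta^2d^2}$. Sum over $s$, using $V_{s+1}\le U_s$.

(c) Pinsker's inequality gives

$$U_s\le X_s+\big(1+\sqrt{\phi(\log(T/s))}\big)/\sqrt s. \tag{5}$$

The last term is at most $d/2$ once $s\ge C(1+\log Td^2)/d^2$. It is at most $C\eta$ for $s=h/2-1$. Both claims now follow from Hoeffding's inequality. □

Call an arm *typical* if $W\ge\theta$, $X_{s_0}\le\theta+2/\sqrt{s_0}$ and $|X_h-\theta|\le2/\sqrt h$. Given all rates, histories and caps, the arms are typical independently, each with probability at least $1/2$. By (5) and the choice of $B$ and $h$, a typical arm satisfies

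$$V_s>\theta\ \text{ for all }s,\qquad V_h\ge\theta+(B+2)\eta,\qquad V_s\le\theta+B\eta\ \text{ for }s>s_0. \tag{6}$$

We also need some properties of the posterior. Given a history of length $n$, let $\psi$, $m$ and $\sigma$ be the posterior density, mean and standard deviation of $\theta$. The posterior is a Beta law with both parameters at least 1. It is therefore log-concave, and $\sigma\le\min\{m,(n+1)^{-1/2}\}$.

LEMMA 3. *For all $\theta$, $y$ and $d\ge0$:*

*(a) $\theta\psi(\theta)\le Cm/(\sigma+|\theta-m|)$.*

*(b) $m\,E[(\theta-y)_+\mid H]\le C(\sigma+(m-y)_+)\,E[\theta\mathbf 1\{\theta>y\}\mid H]$.*

*(c) $P_\theta(|m-\theta|>d)\le Ce^{-c(n+1)d^2}$.*

PROOF. We use three standard facts about log-concave laws:

- $\psi(\theta)\le(C/\sigma)e^{-c|\theta-m|/\sigma}$ [10];
- $P(\theta>m)\ge1/e$ [15];
- $E[\theta-y\mid\theta>y]$ is nonincreasing in $y$ [4].

The first gives (a), since $\theta\le m(1+|\theta-m|/\sigma)$. The other two give $E[\theta-y\mid\theta>y]\le e\sigma$ for $y\ge m$. As $E[\theta\mid\theta>y]$ is nondecreasing in $y$, we get $E[\theta-y\mid\theta>y]\le e\sigma+(m-y)_+$ for all $y$. Together with $E[\theta\mid\theta>y]\ge m$, this is (b). Part (c) is Hoeffding's inequality, because $m=(1+\text{successes})/(n+2)$. □

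### 4.3 Behavior in equilibrium

Fix the strategies of the agents other than $k$, and measure utility in sales. The bids of each arm are nonincreasing, so Phase 1 accepts the $\tau$ highest of all $K\tau$ bids. Let $y^k_1\ge y_2^k\ge\cdots$ be the bids of the arms other than $k$. This sequence is independent of the rate, history, rewards and cap of arm $k$.

The $s$-th bid of $k$ is accepted exactly when it beats $y^k_{\tau+1-s}$. Almost surely, no cap ties with a bid of another arm. So the number of Phase 1 pulls that $k$ loses by having a cap is

$$\sum_{s=1}^\tau\mathbf 1\{V_{k,s}\text{ beats }y^k_{\tau+1-s},\ \ y^k_{\tau+1-s}>\bar u_k\}. \tag{7}$$

Given $H_k$, write the advantage of a forecast over silence as $Gain-Loss$. Here $Loss$ is the expected cost of imposing the cap while $\beta_k$ is held at 0, and $Gain$ is the expected benefit of then switching $\beta_k$ on.

The cap can only remove $k$ from the finalists and add other arms to them. It changes no weight. Hence it cannot help $k$ in Phase 2, and $Loss$ is at least its Phase 1 part, which is nonnegative.

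Let $\pi$ be the probability that $k$ wins the draw with her cap in place and $\beta_k=0$. Switching $\beta_k$ on adds $\beta_k\pi(1-\pi)/(1+\pi\beta_k)$ to it. Therefore

$$\tfrac T4E[\theta_k\beta_k\pi(1-\pi)\mid H_k]\le Gain\le T\,E[\theta_k\beta_k\pi(1-\pi)\mid H_k]. \tag{8}$$

LEMMA 4. *Against any strategies of the others, a forecast $(z,w)$ has*

$$Gain\le \frac{Cm}{\sigma+w+|z-m|}.$$

PROOF. Comparing weights pairwise gives

$$\pi(1-\pi)\le2\sum_{j\ne k}e^{-|X_{k,h}-X_{j,h}|/\eta}.$$

Each $X_{j,h}$ is uniform on $\{0,1/h,\dots,1\}$ and independent of the data of arm $k$. Given that data, the right side has mean at most $C\eta$.

Since $hw^2\ge c$, Hoeffding's inequality gives $P_\theta(|X_h-z|\le w)\le Ce^{-|\theta-z|/w}$. By (8),

$$Gain\le C\int\theta\psi(\theta)\,w^{-1}e^{-|\theta-z|/w}\,d\theta .$$

The integral is at most $m/w$, and at most $Cm/\sigma$ by Lemma 3(a). It is also at most $Cm/|z-m|$. To see this, use Lemma 3(a) where $|\theta-z|\le|z-m|/2$, and elsewhere use $w^{-1}e^{-|\theta-z|/w}\le2/|z-m|$. □

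Next we show that equilibrium caps are not too low. The damage done by a low cap is measured by

$$D_k=\sum_{t=1}^\tau E\big[(\theta_k-y_t^k)_+\mathbf 1\{y^k_t>\bar u_k\}\big].$$

LEMMA 5. *If agent $k$ only sends messages that are at least as good for her as silence, then $D_k\le C$. If all agents do so, then $E[\theta_k^{K-2}(\theta_k-u_k)_+]\le C\eta$ for every $k$.*

PROOF. Silence contributes nothing to $D_k$. Condition on $H_k$ and on a forecast $(z,w)$ that she sends. By (7) and Lemma 2(a),

$$Loss\ge\tfrac34\sum_tE[\theta_k\mathbf 1\{\theta_k>y_t^k>\bar u_k\}\mid H_k].$$

If $y>\bar u_k$, then $y>z$ and $(m-y)_+\le|z-m|$. Apply Lemma 3(b) conditionally on $y_t^k$ and $\xi_k$. The conditional value of $D_k$ is then at most $C(\sigma+|z-m|)\,Loss/m$. Since $Loss\le Gain$, Lemma 4 bounds this by $C$.

For the second claim fix $j\ne k$. Condition on $\theta_k$ and $\bar u_k$, and suppose $d=\theta_k-\bar u_k\ge12B\eta$. Consider the event that

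- $\theta_j\in[\bar u_k+d/3,\ \bar u_k+2d/3]$,
- $\theta_l\le\theta_j$ for all $l\ne j,k$, and
- all arms are typical.

Here $\theta_j\ge\theta_k/3$, so the event has probability at least $cd\,\theta_k^{K-2}$. On it, (6) shows that fewer than $\tau/2$ bids of the arms other than $k$ exceed $\theta_j+B\eta\le\theta_k-d/4$. Thus $y_t^k\le\theta_k-d/4$ for each $t\in[\tau/2,\tau]$. For such a $t$ there are two cases.

**Case 1:** $y_t^k>\bar u_k$. Then $t$ contributes at least $d/4$ to the sum defining $D_k$.

**Case 2:** $y_t^k\le\bar u_k$. Then fewer than $t$ bids of any arms exceed $\bar u_k$. All $V_{j,s}$ exceed $\theta_j>\bar u_k$, so almost surely $\bar u_j<\bar u_k$. All $\tau$ bids of $k$ equal $\bar u_k$, so $y_t^j=\bar u_k$. Hence $t$ contributes at least $d/3$ to the sum defining $D_j$.

It follows that

$$cT\,E[\theta_k^{K-2}d^2;\ d\ge12B\eta]\le D_k+D_j\le C.$$

By Cauchy–Schwarz, $E[\theta_k^{K-2}(\theta_k-\bar u_k)_+]\le C\eta$. Finally, $\bar u_k\le u_k+\eta$ with probability $1/2$, independently of $(\theta_k,u_k)$. □

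Lemma 5 ensures that near-ties really reach Phase 2. This makes a good forecast valuable, which in turn prevents caps that are too high.

LEMMA 6. *In every equilibrium, conditionally on $n_k$,*

$$P\big(u_k-\theta_k>\eta e^{i+3\sqrt i}\big)\le Ce^{-\sqrt i/(4K)}$$

*for every integer $i$ with $C\le i\le\log\sqrt T$ and $i-\sqrt i\ge L_k/2$.*

PROOF. Put $w=\eta e^i$, $\mu=e^{\sqrt i}$ and $\varepsilon=\mu^{-1/(4K)}$. The hypotheses give $\varepsilon\ge2\eta$ and $w/\mu\ge(n_k+1)^{-1/2}$. Consider the *test forecast* $(z,w)$, where $z$ is $m$ rounded up to the grid. Its cap is at least $m+w\mu$.

**Step 1: the test forecast usually has a large gain.** Fix $j\ne k$ and put $r=(\theta_j-u_j)_+/\eta$. For $\theta\ge2\eta$ let

$$\bar r(\theta)=E[r\mid\theta_j\in[\theta-\eta,\theta]].$$

Lemma 5 and Fubini's theorem give $\int_{2\eta}^1\theta^{K-2}\bar r(\theta)\,d\theta\le C$. Call $\theta$ *good* if $\theta\ge\varepsilon$ and $\theta^{K-2}\bar r(\theta)\le1/\varepsilon$. The rates that are not good have measure at most $C\varepsilon$.

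Condition on $H_k$ and $\theta_k$. Suppose that $\theta_k$ is good and $|\theta_k-m|\le w/2$. Consider the event that

- $\theta_j\in[\theta_k-\eta,\theta_k]$ and $\bar u_j\ge\theta_j+(B+2)\eta$,
- $\theta_l\le\theta_k$ for all $l\neq j,k$, and
- all arms are typical.

Given $\theta_j$ and $u_j$, the condition on $\bar u_j$ has probability at least $1/(r+B+3)$. By Jensen's inequality, the whole event has probability at least

$$\frac{c\eta\,\theta_k^{K-2}}{1+\bar r(\theta_k)}\ge c\eta\,\varepsilon^{2K-3}.$$

On this event, by (6) and because $i$ is large, the first $h$ bids of both $j$ and $k$ exceed $\theta_k+B\eta$. At most $Ks_0\le\tau$ bids exceed that level, so both arms are finalists.

Moreover, $X_{j,h}$ and $X_{k,h}$ are within $C\eta$ of $\theta_k$, and no $X_{l,h}$ exceeds $\theta_k+C\eta$. Hence $\pi(1-\pi)\ge c$. Also $|X_{k,h}-z|\le w/2+C\eta\le w$, so $\beta_k=\eta/w$. The conditional mean of $T\theta_k\beta_k\pi(1-\pi)$ is therefore at least $c\varepsilon^{2K}/w=c/(w\sqrt\mu)$.

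By Chebyshev's inequality, the probability that $\theta_k$ is not good or that $|\theta_k-m|>w/2$ is at most $C\varepsilon+4/\mu^2\le C\varepsilon$. By Markov's inequality, this probability given $H_k$ is at most $1/2$ outside a set of histories of probability $C\varepsilon$. For the remaining histories, (8) gives

$$Gain\ge\frac{c_1}{w\sqrt\mu} \tag{9}$$

with a constant $c_1>0$.

**Step 2: the test forecast usually has a small loss.** Let $g=w\mu/2$. Fix a real $y$ and split according to whether $\theta_k\le y-g$. Integrating over the uniform $\theta_k$ and using Lemma 3(c),

$$P(V_{k,s}\ge y>m+2g)\le\int_g^\infty\rho_s(x)\,dx+C\int_g^\infty e^{-c(n_k+1)x^2}dx, \tag{10}$$

where $\rho_s(x)=0$ for $x>2$. The bound also holds for a random $y$ independent of arm $k$. It therefore bounds the mean of each term of (7).

The cap matters in Phase 2 only if $k$ is a finalist without it and the set of finalists changes. This can happen in two ways.

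- The $h$-th bid of $k$ becomes rejected. Then $V_{k,h}\ge y^k_{\tau+1-h}>\bar u_k$.
- Arm $k$ stays a finalist, and the $h$-th bid $y$ of another arm becomes accepted. Then $y$ has overtaken a bid of $k$ with index $s>h$, so $V_{k,h}\ge y>\bar u_k$.

Thus Phase 2 adds at most $KT$ times the bound (10) for $s=h$. Since $\rho_s$ is nonincreasing in $s$, we have $T\rho_h\le C\sum_s\rho_s$. Lemma 2(c) and $n_k+1\ge w^{-2}$ give

$$E[Loss]\le\frac{C(1+\log Tg^2)}g+CTwe^{-c\mu^2}\le\frac{Ci}{w\mu},$$

where the last step uses $Tw^2=e^{2i}$. By Markov's inequality, $Loss\le c_1/(2w\sqrt\mu)$ outside a set of histories of probability $Ci/\sqrt\mu\le C\varepsilon$.

**Step 3: the equilibrium message.** For a history outside both exceptional sets, (9) shows that the test forecast beats silence by at least $c_1/(2w\sqrt\mu)$. Every best response is therefore a forecast $(z',w')$ whose $Gain$ is at least this large. Lemma 4 yields

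$$w'+|z'-m|\le Cw\sqrt\mu\le w\mu .$$

The factor multiplying $w'$ in the cap is then at most $e^{\sqrt{i+\sqrt i}}\le2\mu$. Unless $|\theta_k-m|>w/2$, which has probability at most $C\varepsilon$, we obtain

$$u_k-\theta_k\le w\mu+2w\mu^2+w/2\le w\mu^3. \qquad\square$$

### 4.4 Regret in every equilibrium

THEOREM 4. *For every distribution of the history lengths, every Bayes–Nash equilibrium of Mechanism 1 satisfies*

$$Reg\le\kappa\Lambda+C(1+\Lambda^{5/6}).$$

PROOF. Put $G_j=\min\{1,2(\bar u_j-\theta_j)_+\}$ and $Y_j=\log_+(TG_j^2)$. We first show

$$E[(Y_j-L_j)_+^2\mid n_j]\le C(1+L_j). \tag{11}$$

Let $Y'=\log_+(\min\{1,(u_j-\theta_j)_+\}/\eta)$, so that $Y_j\le2Y'+2\log(2+2\xi_j)$. Lemma 6 gives

$$P(Y'>i+3\sqrt i\mid n_j)\le Ce^{-\sqrt i/(4K)}\qquad\text{for all }i\ge i_0=\lceil L_j/2+C\sqrt{1+L_j}\rceil,$$

the probability being zero for $i>\log\sqrt T$. Summing these tails gives $E[(Y'-i_0-3\sqrt{i_0})_+^2\mid n_j]\le C$. As $\log(2+2\xi_j)$ has a finite second moment, (11) follows.

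Let $\delta=\delta_0(1+\Lambda)^{-1/6}$ and $\Delta_j=\theta^*-\theta_j$. Call a Phase 1 pull of a suboptimal arm $j$ *low* if its bid is below $\theta^*-\delta\Delta_j$, and *high* otherwise. We bound three parts of the regret.

**Low pulls.** Let $k$ be the best arm. A low pull of $j$ with bid $b$ costs $\Delta_j\le(\theta_k-b)/\delta$. Some bid of $k$ is rejected, so $b\ge\min\{W_k,\bar u_k\}$.

The accepted bids of other arms are among $y_1^k,\dots,y_\tau^k$. Hence the low pulls with $b>\bar u_k$ cost at most $\sum_kD_k/\delta$ in expectation. For any other low pull, almost surely $b\ge W_k$, and so $\Delta_j\le(\theta_k-W_k)/\delta$. Integrating over the independent uniform $\theta_j$, these pulls cost at most $KT\sum_kE(\theta_k-W_k)_+^2/\delta^2$. By Lemmas 2(a) and 5, all low pulls together cost at most $C/\delta^2$.

**Phase 2.** If a suboptimal arm $j$ is a finalist, then either $V_{j,h/2}\ge\theta_j+\Delta_j/2$, or $j$ received at least $h/2$ low pulls. By Lemma 2(c), the first possibility costs at most

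$$KT\int_0^1x\,\rho_{h/2}(x/2)\,dx\le C.$$

The second costs at most $2T/h$ times the regret of the low pulls. The total is again at most $C/\delta^2$.

**High pulls.** The gaps $\Delta_j\le\eta$ cost at most $KT\eta^2=K$. The $s$-th pull of $j$ can be high only if $V_{j,s}\ge\theta_j+(1-\delta)\Delta_j$ and $\Delta_j\le G_j$.

Condition on $\theta_j$ and $\bar u_j$. The best competing rate still has density $f$, and the online rewards of $j$ are still independent Bernoulli$(\theta_j)$. By Lemma 2(b), the high pulls of $j$ with $\Delta_j>\eta$ cost at most

$$E\int_{\eta<x\le G_j}f(\theta_j+x)\left[(1+C\delta)\frac{2(v(\theta_j)+x)\,\phi(\log Tx^2)}x+\frac C{\delta^2x}\right]dx,$$

where $f$ vanishes beyond 1. Use $f(\theta+x)(v(\theta)+x)\le f(\theta)v(\theta)+Cx$ and substitute $y=\log Tx^2$. The cost is at most

$$(1+C\delta)\,E\Big[\tfrac12f(\theta_j)v(\theta_j)Y_j^2\Big]+C\,E\big[1+Y_j^{3/2}+Y_j/\delta^2\big]. \tag{12}$$

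Now $Y_j^2\le L_j^2+2L_j(Y_j-L_j)_++(Y_j-L_j)_+^2$. The rate $\theta_j$ is independent of $L_j$, and $E[f(\theta_j)v(\theta_j)]=2\kappa$. By (11) and Jensen's inequality, (12) is at most

$$(1+C\delta)\,\kappa E[L_j^2]+C(1+\Lambda)^{3/4}+C(1+\Lambda)^{1/2}/\delta^2 .$$

Summing over $j$, adding the three parts and substituting $\delta$ completes the proof. □

COROLLARY 1. *For every distribution of the history lengths, some exactly Bayesian truthful mechanism without money has $Reg\le\kappa\Lambda+C(1+\Lambda^{5/6})$.*

PROOF. Mechanism 1 induces a finite Bayesian game, which has an equilibrium. Ask for the histories and play that equilibrium on the agents' behalf. A profitable misreport would be a profitable deviation from the equilibrium. □

## 5. PERFORMANCE AND ROBUSTNESS

### 5.1 The robustness of Mechanism 1

Some participants in the experiments of [14] did not behave rationally. Under much weaker assumptions than equilibrium, Mechanism 1 still matches the best cold-start algorithm to first order.

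COROLLARY 2. *Suppose that each agent either sends only messages at least as good for her as silence, or never understates her rate, in the sense that $u_k\ge\theta_k$ almost surely. Then $Reg\le K\kappa\log^2T+C\log^{5/3}T$.*

PROOF. Agents of the first kind have $D_k\le C$ by Lemma 5, and those of the second kind have $D_k=0$. Repeat the three regret estimates of Theorem 4 with $\delta=\delta_0\log^{-1/3}T$, using $Y_j\le\log T$ in (12). □

### 5.2 The value of a history

The table lists the optimal regret for a common history length $n$. The entries involving $\log^2T$ are exact up to a factor $1+o(1)$. The first two rows are attained by treating every agent as silent.

| Setting | $n=\lfloor T^\alpha\rfloor$, $0\le\alpha<1$ | $n\ge T$ |
|---|---|---|
| Histories ignored | $K\kappa\log^2T$ | $K\kappa\log^2T$ |
| Ex post truthful, subsidy $T^{o(1)}$ | $K\kappa\log^2T$ | $K\kappa\log^2T$ |
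| Bayesian truthful, no money | $(1-\alpha)^2K\kappa\log^2T$ | $\Theta(1)$ |
| Histories public | $(1-\alpha)^2K\kappa\log^2T$ | $O(1)$ |

Mechanism 1 pays no subsidy. Its equilibrium revenue is therefore within $O(1+\Lambda^{5/6})$ of the best revenue of a platform that can verify every history for free.

## 6. FUTURE WORK

Our constants are not optimized and grow quickly with $K$, so the results concern a fixed number of sellers and a long horizon. When $K$ grows with $T$, most sellers have little chance of a near-tie at the top, and the value of their histories is open. The proofs also use independent uniform rates and sellers who do not collude, and it would be valuable to relax these assumptions. Finally, the truthful mechanism of Corollary 1 requires computing an equilibrium. A closed-form truthful mechanism with the same regret remains to be found.

## REFERENCES

[1] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. In *NeurIPS*, 2023.

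[2] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

[3] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. In *EC*, 2009.

[4] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 2005.

[5] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed bandit problems with strategic arms. In *COLT*, 2019.

[6] W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

[7] G. de Clippel, K. Eliaz, D. Fershtman, and K. Rozen. On selecting the right agent. *Theoretical Economics*, 2021.

[8] S. A. Esmaeili, S. Shin, and A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. arXiv:2312.07929.

[9] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

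[10] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 2016.

[11] T. Kleine Buening, A. Saha, C. Dimitrakakis, and H. Xu. Strategic linear contextual bandits. arXiv:2406.00551.

[12] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[14] C. Liu, Q. Cai, and Y. Zhang. Multi-armed bandit mechanism with private histories. In *AAMAS*, 2017.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[16] P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In *ALT*, 2017.

[17] T. Mylovanov and A. Zapechelnyuk. Optimal allocation with ex post verification and limited penalties. *American Economic Review*, 2017.

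[18] P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. In *AISTATS*, 2012.

[19] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

[20] J. Witkowski, R. Freeman, J. W. Vaughan, D. M. Pennock, and A. Krause. Incentive-compatible forecasting competitions. In *AAAI*, 2018.

[21] The cost of incentives in sequential allocation with noisy feedback. arXiv:2612.46168.
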